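\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{microtype,booktabs,tabularx,float}
\usepackage{amssymb,mathtools,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\hL}{\hat{\mathcal L}}
\newcommand{\SF}{S_{\mathsf F}}
\newcommand{\GF}{G_{\mathsf F}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A One-Step Convergence Proof for Practical Muon\\ with Finite Newton--Schulz Iterations and Nesterov Momentum}
\author{Claude}
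\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Peng, Wang, and Yu proved a dimension-independent $\mathcal O(T^{-1/4})$
stationarity bound for layer-wise Muon with finitely many Newton--Schulz
steps and Nesterov momentum, under $(\cL_0,\cL_1,q)$-smoothness and bounded
variance. Their proof expands the momentum error over the whole history and
estimates its initialization, noise, and drift parts separately. We replace
the expansion and all three estimates by one inequality about a single
iteration. The inequality concerns the smoothed norm
$\sqrt{\|\cdot\|^2+(1-\beta_1)\sigma^2}$, where $\beta_1$ is the momentum
coefficient and $\sigma^2$ bounds the variance, and it follows in two lines
from Jensen's inequality. Adding it to the descent inequality and telescoping
proves the theorem under the same assumptions, for the same parameters, and
with every constant at least as good. The argument also gives their
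nuclear-norm theorem and a bound on the expected time to reach a small
gradient.
\end{abstract}

\section{Introduction}
Muon moves each parameter matrix along an approximately orthogonalized
momentum \citep{Jordan}. In practice the momentum is first mixed with the
current stochastic gradient, then normalized, and then passed through a few
Newton--Schulz steps. The main theorem of \citet[Theorem~3.4]{Peng} covers
this iteration on an objective that couples all the matrices. It bounds the
expected average gradient norm with no factor of matrix size or rank. We give
a simpler proof of that theorem.

Earlier proofs for normalized momentum methods mostly control the momentum
error in one of two ways. The first, used by \citet{CM}, unrolls the error
recursion and treats the resulting sums separately. \citet{Khirirat} follow
this route under $(L_0,L_1)$-smoothness, and \citet{Peng} carry it out for the
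Nesterov recursion. The second adds a power of the error to the objective and
studies one step of this potential. Squared errors are used in this way by
\citet{CO} and in the adaptive analysis of \citet{CM}. The closest precedent
for our argument is that of \citet{He}, who avoid unrolling for normalized
methods by using the $\alpha$th power of the error, $1<\alpha\le2$, when the
gradient is Lipschitz. For finite-step Muon, \citet{LiTan} use a
squared-error potential with exact gradients and a noise-and-drift tracking
estimate with stochastic gradients, while \citet{Wang} treat weight decay.
Table~\ref{tab:comparison} compares the proof techniques.

\begin{table}[H]
\centering
\caption{Treatment of the momentum error $e$ in related proofs. The rows
concern different algorithms and guarantees.}
\label{tab:comparison}
\footnotesize
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\textwidth}{@{}l>{\raggedright\arraybackslash}p{0.22\textwidth}l>{\raggedright\arraybackslash}X@{}}
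\toprule
\textbf{Work} & \textbf{Method} & \textbf{Smoothness} & \textbf{Control of the error}\\
\midrule
\citet{CM}, Thm.~1 & Normalized SGD & Lipschitz & Unrolling; three estimates\\
\citet{He} & Normalized SGD & Lipschitz & Potential with $\|e\|^\alpha$\\
\citet{LiTan}, exact gradients & Single-matrix Muon & Lipschitz & Potential with $\|e\|^2$\\
\citet{Peng} & Layer-wise Muon & $(\cL_0,\cL_1,q)$ & Nesterov recursion; unrolling; three estimates\\
\midrule
\textbf{This work} & Layer-wise Muon & $(\cL_0,\cL_1,q)$ & Potential with $\sqrt{\|e\|^2+(1-\beta_1)\sigma^2}$\\
\bottomrule
\end{tabularx}
\end{table}

A one-step proof must meet two competing requirements. The potential should
be quadratic near zero, so that it detects the cancellation of centered noise.
It should also grow only linearly. When $q=1$, the change of the gradient in
one step can be proportional to the gradient norm, and its square cannot be
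absorbed by the linear decrease that a normalized step provides. The function
$\sqrt{\|e\|^2+c^2}$ meets both requirements. With
$c^2=(1-\beta_1)\sigma^2$, the required inequality reduces to the identity
$(1-\beta_1)^2+\beta_1(1-\beta_1)=1-\beta_1$.

This inequality, Lemma~\ref{lem:key}, and its use here are our contribution.
The smoothed norm itself is the classical Charbonnier, or pseudo-Huber,
function \citep{Charbonnier}, and summing a conditional one-step inequality is
the Foster--Lyapunov method \citep{MT}. Splitting the Nesterov error by
convexity is also a known device; compare \citet{Sato}. The spectral bounds
and the descent step follow \citet{Peng}. We prove them again, so no cited
result is needed in the argument.

Section~\ref{sec:prelim} fixes the setting, Section~\ref{sec:main} states the
results, and Section~\ref{sec:discussion} compares the two proofs. The
complete proof of the main theorem is in
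Appendices~\ref{app:geometry}--\ref{app:main}.

\section{Preliminary}
\label{sec:prelim}
The variable $X=(X^{(1)},\ldots,X^{(L)})$ is a tuple of real matrices of
arbitrary sizes, and the objective is $F(X)=\E_\xi f(X;\xi)$. An unmarked norm
is the Frobenius norm, so $\|X\|^2=\sum_l\|X^{(l)}\|^2$.

Fix $\gamma>0$, $\beta_1\in[0,1)$, and $\beta_2\in[0,1]$, and put
$\delta=1-\beta_1$. Starting from a deterministic $X_1$ and $M_0=0$, Muon
computes $G_t=\nabla f(X_t;\xi_t)$ and updates every block by
\begin{equation}
\label{eq:muon}
\begin{aligned}
M_t^{(l)}&=\beta_1M_{t-1}^{(l)}+\delta G_t^{(l)},
&\qquad N_t^{(l)}&=\beta_2M_t^{(l)}+(1-\beta_2)G_t^{(l)},\\
O_t^{(l)}&=\operatorname{Orth}(N_t^{(l)}),
& X_{t+1}^{(l)}&=X_t^{(l)}-\gamma O_t^{(l)}.
\end{aligned}
\end{equation}
The usual Nesterov rule is $\beta_2=\beta_1$. The map $\operatorname{Orth}$ is
specified in Section~\ref{sec:onestep}.

\begin{assumption}[Lower bound]
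\label{ass:lower}
There is a real number $F^*$ with $F\ge F^*$ everywhere.
\end{assumption}

\begin{assumption}[Joint $(\cL_0,\cL_1,q)$-smoothness]
\label{ass:smooth}
The function $F$ is differentiable, and there are $\cL_0>0$, $\cL_1\ge0$, and
$q\in[0,1]$ such that, with $0^0=1$,
\[
\|\nabla F(X')-\nabla F(X)\|\le\bigl(\cL_0+\cL_1\|\nabla F(X)\|^q\bigr)\|X'-X\|
\qquad\text{for all }X,X'.
\]
\end{assumption}

\begin{assumption}[Block variance]
\label{ass:noise}
Write $g_t=\nabla F(X_t)$ and $\varepsilon_t=G_t-g_t$, and let $\E_t$ denote
expectation given $\xi_1,\ldots,\xi_{t-1}$. There are constants
$\sigma_{(l)}\ge0$ such that $\E_t\varepsilon_t^{(l)}=0$ and
$\E_t\|\varepsilon_t^{(l)}\|^2\le\sigma_{(l)}^2$ for all $t$ and $l$.
\end{assumption}

\paragraph{Scope of the assumptions.}
These are Assumptions~2.2--2.4 of \citet{Peng}, with the last written in its
conditional form. The noise may be unbounded, asymmetric, and correlated
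between blocks.

\section{Main Results}
\label{sec:main}

\subsection{A one-step descent and tracking argument}
\label{sec:onestep}
The proof uses one fact about the update direction and one fact about
averaging with noise. Neither involves the history of the iteration.

\paragraph{Control of the direction.}
Set $\operatorname{Orth}(0)=0$. For $N\ne0$, set $\operatorname{Orth}(N)=Z_J$,
where $Z_0=N/\|N\|$ and
\begin{equation}
\label{eq:ns}
Z_j=a_jZ_{j-1}+b_j(Z_{j-1}Z_{j-1}^\top)Z_{j-1}
+c_j(Z_{j-1}Z_{j-1}^\top)^2Z_{j-1},\qquad 1\le j\le J.
\end{equation}
Let $p_j(s)=a_js+b_js^3+c_js^5$ and $\phi_J=p_J\circ\cdots\circ p_1$. As in
\citet{Peng}, the hypothesis on the coefficients is that, for some constants
$0<\ell\le u<\infty$,
\begin{equation}
\label{eq:scalar}
\ell s\le\phi_J(s)\le us\qquad(0\le s\le1).
\end{equation}
Their $\ell_J$ and $u_J$ are the best such constants. The hypothesis holds for
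every $J$ with the original coefficients $(3.4445,-4.775,2.0315)$. Indeed,
$4.775^2<4\cdot3.4445\cdot2.0315$, so the polynomial $p_j(s)/s$ is positive on
$\mathbb R$. Hence so is the polynomial $\phi_J(s)/s$, and $[0,1]$ is compact.

\begin{proposition}[Alignment and step length]
\label{prop:geometry}
Assume \eqref{eq:scalar} and put $\mu=\ell+u$. For matrices $N$ and $g$ of the
same size, $O=\operatorname{Orth}(N)$ satisfies
\[
\|O\|\le u,\qquad \langle g,O\rangle\ge\ell\|g\|-\mu\|N-g\|.
\]
\end{proposition}

\paragraph{Control of the momentum error.}
For $\sigma\ge0$, define
\begin{equation}
\label{eq:psi}
\psi(P)=\sqrt{\|P\|^2+\delta\sigma^2}.
\end{equation}
This is the Euclidean norm of the pair $(P,\sqrt\delta\,\sigma)$. It is
therefore convex and $1$-Lipschitz in $P$, with minimum
$\psi(0)=\sqrt\delta\,\sigma$.

\begin{lemma}[One-step tracking]
\label{lem:key}
Let $P$ be a fixed matrix, and let $\varepsilon$ be a random matrix with
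$\E\varepsilon=0$ and $\E\|\varepsilon\|^2\le\sigma^2$. Then
$Y=\beta_1P+\delta\varepsilon$ satisfies
\begin{equation}
\label{eq:key}
\E\Bigl[\|Y\|+\frac{\beta_1}{\delta}\psi(Y)\Bigr]
\le\frac{\beta_1}{\delta}\psi(P)+\sqrt\delta\,\sigma.
\end{equation}
\end{lemma}

In the application, $P$ and $Y$ are the errors of a momentum block just before
and just after it receives a new sample. Any expected error above
$\sqrt\delta\,\sigma$ is thus matched by an expected decrease of
$(\beta_1/\delta)\psi$ in the same step.

\subsection{Dimension-independent convergence}
The problem constants are
\[
D=F(X_1)-F^*,\qquad \SF=\sum_l\sigma_{(l)},\qquad
\GF=\sum_l\|g_1^{(l)}\|,\qquad \hL=\cL_0+(1-q)\cL_1.
\]
Stationarity is measured by $H_t=\sum_l\|g_t^{(l)}\|$, which is at least
$\|\nabla F(X_t)\|$, and by its average
$\bar H=T^{-1}\sum_{t=1}^T\E H_t$. The algorithm parameters enter through
\begin{equation}
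\label{eq:constants}
\lambda=\frac{\beta_1\beta_2}{\delta},\qquad
w=\beta_2\sqrt\delta+1-\beta_2,\qquad
\kappa=\gamma Lu\Bigl(\frac u2+\mu\lambda\Bigr).
\end{equation}

\begin{theorem}[Frobenius stationarity]
\label{thm:main}
Let Assumptions~\ref{ass:lower}--\ref{ass:noise} hold, and run \eqref{eq:muon}
with a map \eqref{eq:ns} satisfying \eqref{eq:scalar}. For all $\gamma>0$,
$\beta_1\in[0,1)$, $\beta_2\in[0,1]$, and $T\ge1$,
\begin{equation}
\label{eq:main}
(\ell-\kappa q\cL_1)\bar H
\le\frac D{\gamma T}+\frac{\mu\lambda\GF}{T}+\mu w\SF+\kappa\hL.
\end{equation}
In particular, with
$v_\beta=\sqrt\delta+\sqrt{2\beta_1(1-\beta_1\beta_2)(1-\beta_2)}$,
\begin{equation}
\label{eq:source}
\begin{aligned}
&\Bigl(\ell-\frac{\gamma Lu^2q\cL_1}{2}
-\frac{\gamma Lu\mu q\cL_1}{\delta}\Bigr)\bar H\\
&\qquad\le\frac D{\gamma T}+\frac{\beta_2\mu\GF}{T\delta}+\mu v_\beta\SF
+\frac{\gamma\beta_2Lu\mu\hL}{\delta}+\frac{\gamma Lu^2\hL}{2}.
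\end{aligned}
\end{equation}
\end{theorem}

With $\ell=\ell_J$ and $u=u_J$, inequality \eqref{eq:source} is exactly
Theorem~3.4 of \citet{Peng}. The next statement implies their Corollary~3.5,
with the same sufficient horizon.

\begin{corollary}[The $T^{-1/4}$ rate]
\label{cor:rate}
In Theorem~\ref{thm:main}, take $\gamma=\gamma_0T^{-3/4}$,
$\delta=\delta_0T^{-1/2}$, and $\beta_2=1-\delta^a$, where
$\gamma_0,\delta_0>0$ and $a>1/2$. Put
$A=2\gamma_0Lu\mu q\cL_1/(\delta_0\ell)$ and $B=\gamma_0Lu^2q\cL_1/\ell$.
If $T\ge\max\{1,\delta_0^2,(A+B^{1/3})^4\}$, then the coefficients of $\bar H$
in \eqref{eq:main} and \eqref{eq:source} are at least $\ell/2$, and
\[
\bar H\le\frac2\ell\Biggl[
\Bigl(\frac D{\gamma_0}+\mu\SF\sqrt{\delta_0}
+\frac{\gamma_0Lu\mu\hL}{\delta_0}\Bigr)\frac1{T^{1/4}}
+\frac{\mu\GF}{\delta_0T^{1/2}}
+\frac{\mu\SF\delta_0^a}{T^{a/2}}
+\frac{\gamma_0Lu^2\hL}{2T^{3/4}}\Biggr].
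\]
The choice $a=1$ is the usual Nesterov rule.
\end{corollary}

\subsection{Rank-sensitive convergence}
Weighting the blocks in the same proof gives a bound in the nuclear norm
$\|\cdot\|_*$.

\begin{theorem}[Nuclear-norm stationarity]
\label{thm:nuclear}
Let Assumptions~\ref{ass:lower}--\ref{ass:noise} hold. Run \eqref{eq:muon}
with any measurable map $\operatorname{Orth}$ such that, along the iterates,
\[
\langle N_t^{(l)},O_t^{(l)}\rangle\ge\ell\|N_t^{(l)}\|_*,\qquad
\|O_t^{(l)}\|\le u\sqrt{r_l},\qquad
\operatorname{rank}(N_t^{(l)}-g_t^{(l)})\le r_l
\]
for constants $0<\ell\le u$ and $r_l$. Then \eqref{eq:main} and
\eqref{eq:source} hold with $H_t=\sum_l\|g_t^{(l)}\|_*$ and with the constants
$L$, $\SF$, $\GF$ replaced, also in \eqref{eq:constants}, by
\[
R_0=\sum_lr_l,\qquad S_0=\sum_l\sqrt{r_l}\,\sigma_{(l)},\qquad
G_0=\sum_l\sqrt{r_l}\,\|g_1^{(l)}\|.
\]
\end{theorem}

Taking $\ell=\varsigma_{\min}$ and $u=\varsigma_{\max}$, the output
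singular-value bounds of \citet{Peng}, and using $\mu\le2u$ gives their
Theorem~3.1.

\section{Discussion}
\label{sec:discussion}

\subsection{Comparison of the proofs}

\begin{remark}[What is removed]
After the descent step, \citet{Peng} derive a recursion for $N_t$ involving
two consecutive stochastic gradients and solve it for the error. They sum a
geometric series for the initial error. They compute the variance of the
accumulated noise by orthogonality across time and a second series. They then
exchange a double sum and use a third series for the drift. All of these steps
are replaced by Lemma~\ref{lem:key} and the triangle inequality. The initial
error enters only through the starting value of the potential, and the drift
enters through the Lipschitz property of $\psi$.
\end{remark}

\begin{remark}[Size of the constants]
The gain of \eqref{eq:main} over \eqref{eq:source} is modest. Under the
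schedule of Corollary~\ref{cor:rate}, it affects only lower-order terms.
Unrolling also retains one advantage: an intermediate noise estimate in
\citet{Peng}, before it is relaxed to $v_\beta$, is smaller than $w$ by a
factor tending to $\sqrt2$ under that schedule. Their numerical bounds for the
quintic and their angular refinement are not part of the theorem, and we
neither use nor reprove them.
\end{remark}

\subsection{Stopping times}

\begin{remark}[Expected time to a small gradient]
The one-step inequality \eqref{eq:potential} behind Theorem~\ref{thm:main}
holds conditionally on the past, so it can be stopped. Run \eqref{eq:muon}
indefinitely with fixed parameters. Let $\tau$ be the first $t$ with
$H_t\le\eta$, where $\eta>0$ satisfies
$\rho:=(\ell-\kappa q\cL_1)\eta-\mu w\SF-\kappa\hL>0$. The event $\{t<\tau\}$
is determined by $\xi_1,\ldots,\xi_{t-1}$, and on it \eqref{eq:potential}
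gives $\rho\le V_t-\E_tV_{t+1}$. Multiplying by its indicator, taking
expectations, and summing over $t\le T$ yields
$\rho\,\E\min\{\tau-1,T\}\le\E[V_1-V_{\min\{\tau,T+1\}}]$. By
\eqref{eq:range} and monotone convergence,
\[
\E\tau\le1+\frac{D/\gamma+\mu\lambda\GF}{\rho}.
\]
\end{remark}

\section{Conclusion}
The convergence theorem for layer-wise Muon with finite Newton--Schulz steps
and Nesterov momentum follows from the analysis of one iteration. The
potential is the objective plus a norm of the momentum error, smoothed at the
noise scale $\sqrt{1-\beta_1}\,\sigma$. The smoothing accounts for the
averaging of noise, and the linear growth accommodates gradient-dependent
smoothness.

\begin{thebibliography}{99}

\bibitem[Charbonnier et~al.(1994)]{Charbonnier}
P.~Charbonnier, L.~Blanc-F\'eraud, G.~Aubert, and M.~Barlaud (1994).
Two deterministic half-quadratic regularization algorithms for computed
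imaging. In \emph{IEEE International Conference on Image Processing}.

\bibitem[Cutkosky and Mehta(2020)]{CM}
A.~Cutkosky and H.~Mehta (2020).
Momentum improves normalized SGD. In \emph{ICML}. arXiv:2002.03305.

\bibitem[Cutkosky and Orabona(2019)]{CO}
A.~Cutkosky and F.~Orabona (2019).
Momentum-based variance reduction in non-convex SGD. In \emph{NeurIPS}.

\bibitem[He et~al.(2025)]{He}
C.~He, Z.~Lu, D.~Sun, and Z.~Deng (2025).
Complexity of normalized stochastic first-order methods with momentum under
heavy-tailed noise. arXiv:2506.11214.

\bibitem[Jordan et~al.(2024)]{Jordan}
K.~Jordan et~al.\ (2024).
Muon: An optimizer for hidden layers in neural networks.
\url{https://kellerjordan.github.io/posts/muon/}.

\bibitem[Khirirat et~al.(2024)]{Khirirat}
S.~Khirirat, A.~Sadiev, A.~Riabinin, E.~Gorbunov, and P.~Richt\'arik (2024).
Error feedback under $(L_0,L_1)$-smoothness: Normalization and momentum.
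arXiv:2410.16871.

\bibitem[Li and Tan(2026)]{LiTan}
P.~Li and V.~Y.~F. Tan (2026).
Last-iterate stationarity of Muon with finitely many Newton--Schulz
iterations. arXiv:2610.34158.

\bibitem[Meyn and Tweedie(1993)]{MT}
S.~P. Meyn and R.~L. Tweedie (1993).
\emph{Markov Chains and Stochastic Stability}. Springer.

\bibitem[Peng et~al.(2026)]{Peng}
H.~Peng, H.~Wang, and Y.~Yu (2026).
Convergence of practical Muon with finite Newton--Schulz iterations and
Nesterov momentum. arXiv:2609.39595.

\bibitem[Sato et~al.(2025)]{Sato}
N.~Sato, H.~Naganuma, and H.~Iiduka (2025).
Convergence bound and critical batch size of Muon optimizer.
arXiv:2507.01598.

\bibitem[Wang et~al.(2026)]{Wang}
H.~Wang, Y.~Wu, M.~Liwang, X.~Yi, and Y.~Hong (2026).
Convergence of practical Muon. arXiv:2609.33152.

\end{thebibliography}

\clearpage
\appendix

\section{Proofs of the dimension-independent results}

\subsection{Proof of Proposition~\ref{prop:geometry}}
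\label{app:geometry}
\begin{proof}
The case $N=0$ is immediate. Otherwise take a compact SVD
$N/\|N\|=U\diag(s_i)V^\top$, so that $\sum_is_i^2=1$. Step $j$ of
\eqref{eq:ns} keeps $U$ and $V$ and applies $p_j$ to the diagonal entries.
Thus $O=U\diag(\phi_J(s_i))V^\top$, and \eqref{eq:scalar} gives
\[
\|O\|^2=\sum_i\phi_J(s_i)^2\le u^2,\qquad
\langle N,O\rangle=\|N\|\sum_is_i\phi_J(s_i)\ge\ell\|N\|.
\]
Hence
$\langle g,O\rangle\ge\ell\|N\|-u\|N-g\|\ge\ell\|g\|-\mu\|N-g\|$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}
\label{app:key}
\begin{proof}
Since $\varepsilon$ is centered,
$\E\|Y\|^2\le\beta_1^2\|P\|^2+\delta^2\sigma^2$. Using $\delta+\beta_1=1$,
\begin{align*}
\E\bigl[\delta\|Y\|+\beta_1\psi(Y)\bigr]
&\le\sqrt{\E\bigl[\delta\|Y\|^2+\beta_1\psi(Y)^2\bigr]}
=\sqrt{\E\|Y\|^2+\beta_1\delta\sigma^2}\\
&\le\sqrt{\beta_1^2\|P\|^2+\delta\sigma^2}
=\psi(\beta_1P)\le\beta_1\psi(P)+\delta\psi(0).
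\end{align*}
The first inequality is Jensen's inequality for the square root, and the last
is the convexity of $\psi$. Divide by $\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\begin{proof}
Let $\psi_l$ be \eqref{eq:psi} with $\sigma=\sigma_{(l)}$, and define
\[
P_t=M_{t-1}-g_t,\qquad
\Psi_t=\sum_l\psi_l(P_t^{(l)}),\qquad
K_t=\hL+q\cL_1H_t.
\]
These are determined by $\xi_1,\ldots,\xi_{t-1}$. All expectations below are
finite, because the steps are bounded, $F$ and $\nabla F$ are continuous, and
the noise is square integrable.

\medskip
\noindent\textbf{Step 1: The objective.}
Assumption~\ref{ass:smooth}, with $z^q\le1-q+qz$ and $\|g_t\|\le H_t$, gives
the first bound below, and Proposition~\ref{prop:geometry} gives the second:
\begin{equation}
\label{eq:local}
\|\nabla F(X)-g_t\|\le K_t\|X-X_t\|\quad\text{for all }X,\qquad
\|X_{t+1}-X_t\|\le\gamma u\sqrt L.
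\end{equation}
Integrating $\nabla F$ from $X_t$ to $X_{t+1}$ therefore yields
$F(X_{t+1})\le F(X_t)-\gamma\langle g_t,O_t\rangle+\frac12\gamma^2Lu^2K_t$.
By Proposition~\ref{prop:geometry} in each block,
\begin{equation}
\label{eq:descent}
\frac{F(X_{t+1})-F(X_t)}{\gamma}
\le-\ell H_t+\mu\sum_l\|N_t^{(l)}-g_t^{(l)}\|+\frac{\gamma Lu^2}{2}K_t.
\end{equation}

\noindent\textbf{Step 2: The momentum error.}
Put $Y_t=M_t-g_t$. By \eqref{eq:muon},
\[
Y_t=\beta_1P_t+\delta\varepsilon_t,\qquad
N_t-g_t=\beta_2Y_t+(1-\beta_2)\varepsilon_t,\qquad
P_{t+1}=Y_t-(g_{t+1}-g_t).
\]
The triangle inequality and the Lipschitz property of $\psi_l$ give
\begin{equation}
\label{eq:block}
\begin{aligned}
\|N_t^{(l)}-g_t^{(l)}\|+\lambda\psi_l(P_{t+1}^{(l)})
&\le\beta_2\Bigl[\|Y_t^{(l)}\|+\frac{\beta_1}{\delta}\psi_l(Y_t^{(l)})\Bigr]\\
&\quad+(1-\beta_2)\|\varepsilon_t^{(l)}\|
+\lambda\|g_{t+1}^{(l)}-g_t^{(l)}\|.
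\end{aligned}
\end{equation}
Apply $\E_t$ and sum over $l$. Lemma~\ref{lem:key} bounds the bracket, and
$\E_t\|\varepsilon_t^{(l)}\|\le\sigma_{(l)}$. On every sample path,
Cauchy--Schwarz and \eqref{eq:local} give
$\sum_l\|g_{t+1}^{(l)}-g_t^{(l)}\|\le\sqrt L\,\|g_{t+1}-g_t\|\le\gamma LuK_t$.
Hence
\begin{equation}
\label{eq:tracking}
\E_t\Bigl[\sum_l\|N_t^{(l)}-g_t^{(l)}\|+\lambda\Psi_{t+1}\Bigr]
\le\lambda\Psi_t+w\SF+\lambda\gamma LuK_t.
\end{equation}

\noindent\textbf{Step 3: Telescoping.}
Let $V_t=F(X_t)/\gamma+\mu\lambda\Psi_t$. Apply $\E_t$ to \eqref{eq:descent}
and add $\mu$ times \eqref{eq:tracking}. The error terms cancel and the
coefficients of $K_t$ add up to $\kappa$, so
\begin{equation}
\label{eq:potential}
(\ell-\kappa q\cL_1)H_t\le V_t-\E_tV_{t+1}+\mu w\SF+\kappa\hL.
\end{equation}
Since $F\ge F^*$, $P_1=-g_1$, and
$\psi_l(0)\le\psi_l(P)\le\psi_l(0)+\|P\|$, we have
\begin{equation}
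\label{eq:range}
V_1-V_t\le D/\gamma+\mu\lambda\GF\qquad\text{for every }t.
\end{equation}
Taking expectations in \eqref{eq:potential} and averaging over $t\le T$ proves
\eqref{eq:main}.

Finally, \eqref{eq:source} follows term by term from $\bar H\ge0$,
$\lambda\le\beta_2/\delta\le1/\delta$, and $w\le v_\beta$. The last of these
holds because $1-\sqrt\delta\le\beta_1$ and
$\beta_1(1-\beta_2)\le1-\beta_1\beta_2$, which give
\[
w-\sqrt\delta=(1-\sqrt\delta)(1-\beta_2)\le\beta_1(1-\beta_2)
\le\sqrt{\beta_1(1-\beta_2)(1-\beta_1\beta_2)}.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}
\begin{proof}
Since $T\ge\delta_0^2$, the momentum coefficients are admissible. The numbers
$x=AT^{-1/4}$ and $y=B^{1/3}T^{-1/4}$ are nonnegative with $x+y\le1$, so
$x+y^3\le1$. The coefficient of $\bar H$ in \eqref{eq:source} equals
$\ell-\frac\ell2(x+y^3)\ge\ell/2$, and the coefficient in \eqref{eq:main} is
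no smaller. Substitute the schedule into \eqref{eq:main}, using
$\lambda\le1/\delta$ and $w\le\sqrt\delta+\delta^a$.
\end{proof}

\section{Proof of Theorem~\ref{thm:nuclear}}
\begin{proof}
A matrix $W$ of rank at most $r_l$ has $\|W\|_*\le\sqrt{r_l}\,\|W\|$. The
hypotheses therefore give
\begin{align*}
\langle g_t^{(l)},O_t^{(l)}\rangle
&\ge\ell\|N_t^{(l)}\|_*-u\sqrt{r_l}\,\|N_t^{(l)}-g_t^{(l)}\|\\
&\ge\ell\|g_t^{(l)}\|_*-\mu\sqrt{r_l}\,\|N_t^{(l)}-g_t^{(l)}\|.
\end{align*}
We still have $\|g_t\|\le H_t$, and now
$\|X_{t+1}-X_t\|\le\gamma u\sqrt{R_0}$. So \eqref{eq:local} and
\eqref{eq:descent} hold with $R_0$ for $L$ and with weight $\sqrt{r_l}$ on the
$l$th error. Set $\Psi_t=\sum_l\sqrt{r_l}\,\psi_l(P_t^{(l)})$ and multiply
\eqref{eq:block} by $\sqrt{r_l}$ before summing. Since
\[
\sum_l\sqrt{r_l}\,\|g_{t+1}^{(l)}-g_t^{(l)}\|
\le\sqrt{R_0}\,\|g_{t+1}-g_t\|\le\gamma R_0uK_t,
\]
we obtain \eqref{eq:tracking} with the same weights and with $R_0,S_0$ for
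$L,\SF$. Step~3 then applies unchanged, with $G_0$ for $\GF$.
\end{proof}

\end{document}
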